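\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsfonts,amsmath,amsthm,hyperref}
\usepackage[ruled]{algorithm2e}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sc}{\overline{S}}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rowspan}{rowspan}
\DeclareMathOperator{\clmspan}{clmspan}
\DeclareMathOperator{\nullspace}{nullspace}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\im}{im}

\title{Halving the worst-case exponent for canonical polyadic decomposition of 3-dimensional tensors over a fixed finite field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
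We give a deterministic, polynomial-space algorithm that finds a rank-$R$ canonical polyadic decomposition of a 3-dimensional tensor over a finite field $\F$, or determines that none exists, in time $|\F|^{R^2/4+O(R^{5/3})}$ plus a polynomial. For a fixed field, the best worst-case exponent that we know of in earlier work is $R^2/2+o(R^2)$. For tensors of any fixed dimension $D\ge 3$, we lower the leading term of the exponent from $(D-1)R^2/4$ to $(D-2)R^2/4$.
\end{abstract}

\section{Introduction}
Let $\T$ be an $n_0\times n_1\times n_2$ tensor over a finite field $\F$ with $q$ elements. Matrices $A\in\F^{R\times n_0}$, $B\in\F^{R\times n_1}$, $C\in\F^{R\times n_2}$ are the \textit{factor matrices} of a rank-$R$ canonical polyadic decomposition (CPD) of $\T$ when
\[\forall i,j,k:\quad \T_{i,j,k}=\sum_{r=0}^{R-1} A_{r,i}B_{r,j}C_{r,k}.\]
To \textit{solve} rank-$R$ CPD is to return such matrices if they exist and to report otherwise that they do not, with no error on any input.

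The problem arises in the search for fast bilinear algorithms, such as those for matrix multiplication \cite{survey}, and it is NP-hard over every finite field \cite{hardness}. Yang \cite[Theorem 1]{source} showed that it can be solved in $O(f(q,R)+\poly(n_0,n_1,n_2,R))$ time and polynomial space, with $f(q,R)\le q^{2R^2+O(R)}$, and asked how small $f$ can be made.

Yang later improved this bound twice \cite{dfs,faster}; see also \cite{thesis}. If the three flattenings of $\T$ have ranks $m_0\ge m_1\ge m_2$, the algorithm of \cite{faster} has exponent $(R-m_0)(m_1+m_2)+O(R)$. It enumerates two factors of each of $R-m_0$ summands, as does the earlier search of Barbulescu, Detrey, Estibals and Zimmermann \cite{bdez}. Its worst case is $m_0=m_1=m_2=R/2$, where the exponent is about $R^2/2$. This is the best explicit bound we know of for a fixed field, and the same search underlies recent computations \cite{maxrank}. Algorithms from circuit reconstruction \cite{bsv,psv,bs} are polynomial in $\log q$, but their stated bounds over finite fields are at least doubly exponential in $R$. They are preferable when $q$ is huge compared with $R$, which is not the regime we study.

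Our main result replaces $q^{R^2/2}$ with essentially its square root. The algorithm remains deterministic and exact, and it still uses polynomial space.

\begin{theorem}
\label{main}
For every finite field $\F$ with $q$ elements and every integer $R\ge 1$, rank-$R$ CPD over $\F$ of an $n_0\times n_1\times n_2$ tensor can be solved deterministically in
\[q^{R^2/4+O(R^{5/3})}+\poly(n_0,n_1,n_2,R)\]
time and $\poly(n_0,n_1,n_2,R)$ space. All implied constants and degrees are absolute.
\end{theorem}

We deduce Theorem \ref{main} from a bound that depends on the shape of the tensor. Call a tensor \textit{concise} if its slices along each axis are linearly independent.

\begin{theorem}
\label{shape}
Let $\T\in\F^{R_0\times R_1\times R_2}$ be concise, with $R_0\le R_1$ and $1\le m:=\max(R_0,R_1,R_2)\le R$. Then rank-$R$ CPD of $\T$ can be solved deterministically in
\[q^{R_1(R-R_1)+O(R^{4/3}m^{1/3})}\]
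time and $\poly(R)$ space.
\end{theorem}

For $m\times m\times m$ tensors, this asymptotically halves the exponent of \cite{faster} throughout the range $(1+\varepsilon)m\le R=o(m^2)$, for any fixed $\varepsilon>0$; see Table \ref{results}. For very unbalanced shapes, or for $R$ very close to $m$, the bound of \cite{faster} can be smaller. Because of the lower-order term, we claim no speedup on small instances such as $3\times 3$ matrix multiplication.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Algorithm & Concise $m\times m\times m$ tensor & Worst case \\
\hline
Brute force & $3mR$ & $3R^2$ \\
Yang \cite{source} & $2mR$ & $2R^2$ \\
Yang \cite{dfs} & $3m(R-m)$ & $3R^2/4$ \\
Yang \cite{faster} & $2m(R-m)$ & $R^2/2$ \\
This paper & $m(R-m)$ & $R^2/4$ \\
\hline
\end{tabular}
\caption{Main term of the exponent of $q$ in the running time of rank-$R$ CPD. Every algorithm listed is deterministic and uses polynomial space.}
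\label{results}
\end{table}

The algorithm enumerates part of $A$ and the column span of $B$, and then solves for the rest. Each enumeration can have about $q^{R^2/4}$ candidates. The main point (Lemma \ref{tradeoff}) is that, after a short initial guess, they cannot both be long. The guess determines a subspace $P\subseteq\F^R$ such that each dimension of $P$ imposes one linear equation on every column of $A$, while a small $P$ confines the columns of $B$ to a small known space.

The idea of guessing a few vectors and then analyzing a leftover space of low-rank matrices comes from isomorphism testing for matrix spaces and $p$-groups \cite{liqiao,sun,imqsz}. Moving an unknown change of basis to the other side of the CPD equation is also done in \cite{dfs,faster}. To our knowledge, the tradeoff in Lemma \ref{tradeoff} is new.

Section \ref{proof} proves Theorems \ref{main} and \ref{shape}, and Section \ref{higher} treats tensors of higher dimension.

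\subsection{Notation}
\begin{itemize}
\item Indices start at 0, and $[R]:=\{0,\dots,R-1\}$. For $S\subseteq[R]$, we write $\Sc:=[R]\setminus S$.
\item For a matrix $M$, $M_{r,:}$ is a row, $M_{:,j}$ is a column, and $M_{S,:}$ consists of the rows indexed by $S$.
\item The entrywise product of $u,v\in\F^R$ is $u\circ v$. For subspaces $V,W\subseteq\F^R$, $V\circ W$ is the span of all $v\circ w$ with $v\in V$ and $w\in W$.
\item For a subspace $V\subseteq\F^R$, $\supp(V)$ is the set of coordinates at which some vector of $V$ is nonzero, and $V|_S$ is the projection of $V$ onto the coordinates in $S$.
\item Time is measured in field operations (including stepping to the next element of $\F$), and space in field elements.
\end{itemize}

\section{Proof of the improved time bound}
\label{proof}

\subsection{Pre- and post-processing}
\label{compress}
We begin with the compression used in \cite{source}. Along one axis, replace the slices of $\T$ with a basis of their span. The old and new tensors are images of each other under linear maps on that axis, which row reduction finds in polynomial time. Applying these maps to one factor matrix converts rank-$R$ CPDs in both directions, and the ranks of the other flattenings do not change.

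We may assume $\T\ne 0$. Treating all three axes gives a concise tensor of some shape $R_0\times R_1\times R_2$, which we again call $\T$. We permute the axes so that $R_0\le R_1$, and set $m:=\max(R_0,R_1,R_2)$.

In any CPD of a concise tensor, each factor matrix has linearly independent columns, because a dependence among the columns is also a dependence among the slices. So there is no solution if $m>R$. If $R\ge m^2$, there is a trivial solution with one summand for each vector $\T_{i,j,:}$, padded with zeros. From now on, $m\le R<m^2$.

\subsection{CPD solving}

\subsubsection{Completing a partial CPD}
We first show that it is enough to know the column span of $B$ and, for each $r$, one of the two rows $A_{r,:}$ and $C_{r,:}$. We use the following standard fact, proved in Appendix \ref{sparse-proof}; see \cite{agh} for related results.

\begin{lemma}
\label{sparse}
If a polynomial of degree at most $d$ is nonzero at some point of $\F^\ell$, then it is nonzero at some point with at most $d$ nonzero coordinates.
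\end{lemma}

\begin{lemma}
\label{complete}
Suppose we are given $S\subseteq[R]$, matrices $A^*$ and $C^*$, and an $R_1$-dimensional subspace $\B\subseteq\F^R$. In $(1+2qR^2)^{R_1}\poly(R)$ time and $\poly(R)$ space, we can find a rank-$R$ CPD of $\T$ with
\[A_{S,:}=A^*,\qquad C_{\Sc,:}=C^*,\qquad \clmspan(B)=\B,\]
or determine that none exists.
\end{lemma}
\begin{proof}
Let the columns of $B'\in\F^{R\times R_1}$ be a basis of $\B$. The possible matrices $B$ are exactly $B'H^{-1}$ for invertible $H\in\F^{R_1\times R_1}$. The triple $(A,B'H^{-1},C)$ is a CPD of $\T$ if and only if
\begin{equation}
\label{linearized}
\forall i,j',k:\quad \sum_j \T_{i,j,k}H_{j,j'}=\sum_r A_{r,i}B'_{r,j'}C_{r,k}.
\end{equation}
Each product on the right contains exactly one unknown. Hence \eqref{linearized} is a homogeneous linear system in the entries of $H$, $A_{\Sc,:}$ and $C_{S,:}$, of which there are at most $2R^2$.

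Compute a basis of its solution space, of size $\ell\le 2R^2$. In the coordinates given by this basis, $\det H$ is a polynomial of degree at most $R_1$. By Lemma \ref{sparse}, if some solution has $H$ invertible, then so does a solution with at most $R_1$ nonzero coordinates. There are at most $(1+\ell q)^{R_1}$ such coordinate vectors, and we test them one at a time.
\end{proof}

\subsubsection{A tradeoff between two factor matrices}
Fix a positive integer $\sigma$ with $\sigma^3\ge R$, and let $\tau:=\ceil{R/\sigma}$. A \textit{sketch} consists of
\[S\subseteq[R],\qquad U\in\F^{R\times\tau},\qquad G\in\F^{R\times 8\sigma},\qquad N\in\F^{2\sigma\times 8\sigma},\qquad X\in\F^{R\times 2\sigma}.\]
A sketch determines two subspaces and an integer, all computable by row reduction:
\begin{align*}
P&:=\clmspan(U)\circ\clmspan(G),\\
E&:=\{b\in\F^R:\ b\circ Gw\in P+\clmspan(X)\text{ for all }w\in\nullspace(N)\},\\
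\kappa&:=|S|-\dim P.
\end{align*}
We call the sketch \textit{valid} if
\begin{equation}
\label{valid}
G_{\Sc,:}=0\qquad\text{and}\qquad \kappa+\dim E\le R+3\sigma^2.
\end{equation}
For a valid sketch, $\supp(P)\subseteq S$, so $\kappa\ge 0$. In the algorithm, $\kappa$ will be the number of free parameters in each column of $A_{S,:}$, and $E$ will be the space in which we search for the columns of $B$.

\begin{lemma}
\label{tradeoff}
For any two matrices $B,C$ over $\F$ with $R$ rows, there are matrices $Y,Z$ and a valid sketch such that
\[U=BY,\qquad G=CZ,\qquad \rank(C_{\Sc,:})\le 4\tau,\qquad \clmspan(B)\subseteq E.\]
\end{lemma}

The proof uses three lemmas, which we prove in Appendices \ref{spread-proof}--\ref{product-proof}. The first removes a low-rank set of rows from $C$ and maps the other rows to short vectors that do not concentrate in any small subspace.

\begin{lemma}
\label{spread}
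For any matrix $C$ over $\F$ with $R\le\sigma^3$ rows, there are a set $S\subseteq[R]$ and a matrix $Z$ with $8\sigma$ columns such that:
\begin{itemize}
\item $\rank(C_{\Sc,:})\le 4\tau$ and $(CZ)_{\Sc,:}=0$;
\item every subspace of $\F^{8\sigma}$ of dimension at most $2\sigma$ contains $(CZ)_{r,:}$ for at most $\sigma^2$ indices $r\in S$.
\end{itemize}
\end{lemma}

The second is a version of a lemma of Flanders \cite{flanders} that needs no assumption on the field size. An analogue for quadratic polynomials appears in \cite{hs}.

\begin{lemma}
\label{lowrank}
Let $\mathcal{M}$ be a linear space of linear maps $V\to W$ between finite-dimensional spaces, and let $\rho$ be the largest rank of a map in $\mathcal{M}$. Then there are subspaces $V'\subseteq V$ of codimension at most $2\rho$ and $W'\subseteq W$ of dimension at most $2\rho$ such that $M(V')\subseteq W'$ for all $M\in\mathcal{M}$.
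\end{lemma}

The third is an elementary fact about entrywise products of linear codes; see \cite{products} for background.

\begin{lemma}
\label{product}
For subspaces $V,W\subseteq\F^R$, we have $\dim(V\circ W)\ge\dim V-(R-|\supp(W)|)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{tradeoff}]
Take $S$ and $Z$ from Lemma \ref{spread}, and set $G:=CZ$. This gives the rank bound on $C_{\Sc,:}$ and the first condition in \eqref{valid}.

We construct $Y$ greedily. Start with no columns, and maintain $P=\clmspan(BY)\circ\clmspan(G)$. For $b\in\F^R$, define the linear map
\[\phi_b:\F^{8\sigma}\to\F^R/P,\qquad w\mapsto (b\circ Gw)+P.\]
Appending a column $y$ to $Y$ increases $\dim P$ by exactly $\rank(\phi_{By})$. We append such a column as long as one exists for which the increase exceeds $\sigma$. Since $\dim P\le R$, this stops after at most $\tau$ steps. Pad $Y$ with zero columns until it has $\tau$ columns, and set $U:=BY$.

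Now $\{\phi_b:b\in\clmspan(B)\}$ is a linear space of maps of rank at most $\sigma$. Lemma \ref{lowrank} gives subspaces $V'\subseteq\F^{8\sigma}$ of codimension at most $2\sigma$ and $W'\subseteq\F^R/P$ of dimension at most $2\sigma$. Choose $N$ and $X$ so that
\[V'=\nullspace(N),\qquad W'=(P+\clmspan(X))/P.\]
The inclusion $\phi_b(V')\subseteq W'$ says exactly that $b\in E$. Thus $\clmspan(B)\subseteq E$.

It remains to bound $\dim E$. Let $K:=\{Gw:w\in\nullspace(N)\}$. An index $r$ lies outside $\supp(K)$ if and only if $G_{r,:}\in\rowspan(N)$. Since $\rowspan(N)$ has dimension at most $2\sigma$, this happens for at most $\sigma^2$ indices in $S$. So $|\supp(K)|\ge|S|-\sigma^2$. By the definition of $E$, we have $E\circ K\subseteq P+\clmspan(X)$. Lemma \ref{product} now gives
\[\dim P+2\sigma\ \ge\ \dim(E\circ K)\ \ge\ \dim E-R+|S|-\sigma^2.\]
Rearranging, $\kappa+\dim E\le R+\sigma^2+2\sigma\le R+3\sigma^2$.
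\end{proof}

\subsubsection{The search}
Suppose that $(A,B,C)$ is a CPD of $\T$, and that $U=BY$, $G=CZ$ and $G_{\Sc,:}=0$. Contracting the CPD equation with $Y$ and $Z$ gives
\begin{equation}
\label{constraints}
\forall i,\alpha,\beta:\quad \sum_{r\in S}A_{r,i}\,U_{r,\alpha}G_{r,\beta}=\sum_{j,k}\T_{i,j,k}Y_{j,\alpha}Z_{k,\beta}.
\end{equation}
Once the sketch, $Y$ and $Z$ are fixed, this is a linear system for $A_{S,:}$. Algorithm \ref{search} enumerates its solutions together with the subspaces of $E$. We run it with
\[\sigma:=\ceil{(R^2/m)^{1/3}},\]
which satisfies $\sigma^3\ge R$ because $m\le R$.

\begin{algorithm}[h]
\caption{Rank-$R$ CPD of a concise tensor}
\label{search}
\KwData{concise $\T\in\F^{R_0\times R_1\times R_2}$ with $R_0\le R_1$ and $m\le R<m^2$}
\KwResult{a rank-$R$ CPD of $\T$, or $\emptyset$ if there is none}
\ForEach{valid sketch, $Y\in\F^{R_1\times\tau}$, $Z\in\F^{R_2\times 8\sigma}$, and $C^*\in\F^{|\Sc|\times R_2}$ of rank $\le 4\tau$}{
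  \ForEach{solution $A_{S,:}=A^*$ of \eqref{constraints}}{
    \ForEach{subspace $\B\subseteq E$ of dimension $R_1$}{
      \If{Lemma \ref{complete} finds a CPD for $(S,A^*,C^*,\B)$}{
        \Return{that CPD}\;
      }
    }
  }
}
\Return{$\emptyset$}\;
\end{algorithm}

Any matrices that the algorithm returns form a CPD of $\T$, by Lemma \ref{complete}. Conversely, suppose that $\T$ has a rank-$R$ CPD $(A,B,C)$, and apply Lemma \ref{tradeoff} to $B$ and $C$.
\begin{itemize}
\item The outer loop includes the resulting sketch and matrices $Y,Z$, together with $C^*=C_{\Sc,:}$.
\item For that choice, the middle loop includes $A^*=A_{S,:}$, since this matrix satisfies \eqref{constraints}.
\item The inner loop includes $\B=\clmspan(B)$, which lies in $E$ and has dimension $R_1$ by conciseness.
\end{itemize}
Lemma \ref{complete} succeeds on these choices, so the algorithm returns a CPD.

\subsubsection{Time complexity}
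Let $\Delta:=R^{4/3}m^{1/3}$. Our choice of $\sigma$ gives $\tau=O((Rm)^{1/3})$ and $m\sigma^2=O(\Delta)$. Since $R<m^2$, we also have $\sigma=O((Rm)^{1/3})$. Hence $R\tau$ and $R\sigma$ are both $O(\Delta)$.

\medskip\noindent\textbf{Outer loop.} We list all sketches and discard those that violate \eqref{valid}. We list $C^*$ as a product of two matrices with inner dimension $4\tau$, allowing repetitions. There are $2^R$ choices of $S$, and the matrices have $O(R\tau+R\sigma+\sigma^2)=O(\Delta)$ entries in total. So there are $q^{O(\Delta)}$ iterations.

\medskip\noindent\textbf{Middle loop.} For each $i$, the system \eqref{constraints} has $|S|$ unknowns. Its coefficient vectors $U_{:,\alpha}\circ G_{:,\beta}$ are supported on $S$ and span $P$. So each column of $A^*$ has either $0$ or $q^\kappa$ possibilities, and there are at most $q^{R_0\kappa}$ iterations.

\medskip\noindent\textbf{Inner loop.} Let $e:=\dim E$. If $e<R_1$, we skip the sketch without entering the middle loop. Otherwise we fix a basis of $E$ and list its $R_1$-dimensional subspaces as $R_1\times e$ matrices in reduced row echelon form. There are at most $2^R$ sets of pivot columns, and each leaves at most $R_1(e-R_1)$ free entries.

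\medskip
Since $R_0\le R_1$ and $\kappa\ge 0$, every valid sketch satisfies
\[R_0\kappa+R_1(e-R_1)\ \le\ R_1(\kappa+e-R_1)\ \le\ R_1(R-R_1)+3m\sigma^2.\]
So the middle and inner loops together have $q^{R_1(R-R_1)+O(\Delta)}$ iterations. Each call to Lemma \ref{complete} takes $q^{O(m\log(2R))}\le q^{O(\Delta)}$ time, and all $\poly(R)$ factors are absorbed in the same way. Each loop stores only its current choice and a few bases, so the space is $\poly(R)$. This proves Theorem \ref{shape}.

Finally, $R_1(R-R_1)\le R^2/4$ and $\Delta\le R^{5/3}$. Together with Section \ref{compress}, this proves Theorem \ref{main}.

\section{Higher-dimensional tensors}
\label{higher}
A rank-$R$ CPD of a $D$-dimensional tensor has $D$ factor matrices and is defined in the same way. For fixed $D$, the worst-case exponent of \cite{faster} is $(D-1)R^2/4+O(R)$. Applying Lemma \ref{tradeoff} repeatedly lowers it.

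\begin{theorem}
\label{anyD}
Fix $D\ge 3$. Rank-$R$ CPD of a $D$-dimensional tensor over $\F$ can be solved deterministically in polynomial space, and in time $q^{(D-2)R^2/4+O(R^{5/3})}$ plus a polynomial in $R$ and the size of the tensor. The implied constants and degrees depend only on $D$.
\end{theorem}
\begin{proof}
Compress every axis as in Section \ref{compress}. By trying every $R'\le R$ in place of $R$ and padding with zeros, it suffices to succeed when there is a CPD whose factor matrices have no zero rows. In such a CPD, let $B$ be the factor matrix of a longest axis, of length $m\le R$, and let $C^{(1)},\dots,C^{(D-1)}$ be the others. Set $\sigma:=\ceil{R^{1/3}}$.

Let $\Omega_1:=[R]$. For $j=1,\dots,D-2$, apply Lemma \ref{tradeoff} to $B_{\Omega_j,:}$ and $C^{(j)}_{\Omega_j,:}$. This gives matrices $Y_j,Z_j$ and a valid sketch on the index set $\Omega_j$, with data $S_j,P_j,E_j,\kappa_j$. Put $\Omega_{j+1}:=\Omega_j\setminus S_j$. With $S_{D-1}:=\Omega_{D-1}$, the sets $S_1,\dots,S_{D-1}$ partition $[R]$.

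For each $l$, there is also a matrix $W_l$ with $\ceil{\log_2 R}+1$ columns such that $C^{(l)}W_l$ has no zero row: for a uniformly random $W_l$, the expected number of zero rows is at most $1/2$. The outer loop ranges over all candidates for:
\begin{itemize}
\item the valid sketches, the matrices $Y_j,Z_j$, and the rows of $BY_j$ and $C^{(j)}Z_j$ outside $\Omega_j$;
\item the matrices $C^{(j)}_{\Omega_{j+1},:}$ for $j\le D-2$, each of rank at most $4\ceil{R/\sigma}$;
\item the matrices $W_l$ and the products $C^{(l)}W_l$, where the products must have no zero rows.
\end{itemize}
There are $q^{O(R^{5/3})}$ choices. The counts below hold for each of them.

The space $E_j$ contains every vector supported on $\Omega_j\setminus S_j$, so validity gives $\kappa_j+\dim(E_j|_{S_j})\le|S_j|+3\sigma^2$. Define
\[E:=E_1|_{S_1}\oplus\dots\oplus E_{D-2}|_{S_{D-2}}\oplus\F^{S_{D-1}},\qquad \kappa:=\kappa_1+\dots+\kappa_{D-2}.\]
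Then $\kappa+\dim E\le R+3D\sigma^2$. For the correct choice, $\clmspan(B)\subseteq E$, so we skip choices with $\dim E<m$.

Next, for $j=1,\dots,D-2$ in order and for each $i>j$, we enumerate $C^{(i)}_{S_j,:}$. Contract the tensor with $Y_j$ along the axis of $B$, with $Z_j$ along axis $j$, and with $W_l$ along each remaining axis $l\ne i$. As in \eqref{constraints}, this gives linear equations for each column of $C^{(i)}$. Their coefficients vanish on $\Omega_{j+1}$, and the entries indexed by $S_1,\dots,S_{j-1}$ are already fixed. On $S_j$, the coefficient vectors span the entrywise product of $P_j|_{S_j}$ with a space whose support is all of $S_j$. By Lemma \ref{product}, they have rank at least $\dim P_j$. So $C^{(i)}_{S_j,:}$ has at most $q^{m\kappa_j}$ possibilities.

We also enumerate the $m$-dimensional subspaces of $E$ as candidates for $\clmspan(B)$. For $r\in S_j$, the only unknown row among $C^{(1)}_{r,:},\dots,C^{(D-1)}_{r,:}$ is now $C^{(j)}_{r,:}$. The analogue of \eqref{linearized} is therefore a homogeneous linear system in at most $2R^2$ unknowns, and we finish as in Lemma \ref{complete}.

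Up to $O(R^{5/3})$, the exponent of the running time is at most
\[(D-2)m\kappa+m(\dim E-m)\ \le\ (D-2)\,m\,(\kappa+\dim E-m)\ \le\ (D-2)\,m\,(R-m+3D\sigma^2).\]
This is at most $(D-2)R^2/4+O(R^{5/3})$. As before, each loop stores only polynomially many field elements.
\end{proof}

\section{Future directions}
We leave three questions open.
\begin{itemize}
\item Can the constant $1/4$ be lowered? For concise tensors of shape $3\times\frac R2\times\frac R2$, both our bound and that of \cite{faster} have leading exponent $R^2/4$, so this shape is a natural test case.
\item Can the term $O(R^{5/3})$ be reduced enough to make the method competitive on small tensors?
\item Is the exponent $R^2/4+o(R^2)$ achievable for every fixed dimension $D$?
\end{itemize}

\begin{appendices}
\section{}

\subsection{Sparse nonzeros of a polynomial}
\label{sparse-proof}
We prove Lemma \ref{sparse}. Let $g$ be the polynomial. Among the points $x$ with $g(x)\ne 0$, choose one whose set $I$ of nonzero coordinates is smallest, and suppose that $|I|>d$. For $J\subseteq I$, let $x^J$ agree with $x$ on $J$ and be zero elsewhere. Every monomial of $g$ omits some variable indexed by $I$, and pairing the subsets $J$ that differ only in that index cancels its contribution to the sum below. Hence
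\[\sum_{J\subseteq I}(-1)^{|I\setminus J|}g(x^J)=0.\]
By minimality, all terms with $J\ne I$ vanish. So $g(x)=0$, a contradiction.

\subsection{Spreading the rows of a matrix}
\label{spread-proof}
We prove Lemma \ref{spread}. Write $c_r:=C_{r,:}$, and start with the subspace $L=\{0\}$. As long as there is a subspace $L'\supseteq L$ with $\dim L'\le\dim L+4\sigma$ such that more than $\sigma^2$ indices $r$ have $c_r\in L'\setminus L$, replace $L$ with $L'$. There are at most $R/\sigma^2$ replacements, so at the end $\dim L\le 4R/\sigma\le 4\tau$.

Let $S:=\{r:c_r\notin L\}$. Then $\rank(C_{\Sc,:})\le 4\tau$, and the stopping rule gives the following property:
\begin{quote}
$(*)$ Any set of more than $\sigma^2$ indices in $S$ contains $4\sigma$ indices whose rows are linearly independent modulo $L$.
\end{quote}

Choose $Z$ uniformly at random among the matrices with $8\sigma$ columns such that $cZ=0$ for all $c\in L$. Then $(CZ)_{\Sc,:}=0$. Call an ordered tuple of $4\sigma$ indices \textit{bad} if its rows are linearly independent modulo $L$, but the last $2\sigma$ of the vectors $c_rZ$ lie in the span of the first $2\sigma$.

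For rows that are linearly independent modulo $L$, the vectors $c_rZ$ are independent uniform samples from $\F^{8\sigma}$. So a given tuple is bad with probability at most $(q^{2\sigma-8\sigma})^{2\sigma}$. The expected number of bad tuples is at most
\[R^{4\sigma}\left(q^{-6\sigma}\right)^{2\sigma}=\left(\frac{R^2}{q^{6\sigma}}\right)^{2\sigma}<1,\]
because $R^2\le\sigma^6<2^{6\sigma}$. Fix a matrix $Z$ with no bad tuple.

Suppose that a subspace of dimension at most $2\sigma$ contained $c_rZ$ for more than $\sigma^2$ indices in $S$. By $(*)$, some $4\sigma$ of these indices have rows that are independent modulo $L$. Their images span a space of dimension at most $2\sigma$, so we can order them so that the first $2\sigma$ images span the rest. This is a bad tuple, a contradiction.

Randomness is used here only to prove that $Z$ exists. Algorithm \ref{search} tries every $Z$.

\subsection{Spaces of low-rank matrices}
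\label{lowrank-proof}
We prove Lemma \ref{lowrank} by induction on $\rho$. If $\rho=0$, take $V'=V$ and $W'=\{0\}$. Otherwise, fix $M_0\in\mathcal{M}$ of rank $\rho$. Each $M\in\mathcal{M}$ induces a map $\overline M:\ker M_0\to W/\im M_0$, and these maps form a linear space. In suitable bases,
\[M_0=\begin{bmatrix}I_\rho&0\\0&0\end{bmatrix},\qquad M=\begin{bmatrix}*&*\\ *&\overline M\end{bmatrix}.\]

We claim that $t:=\rank(\overline M)\le\rho/2$. Assume $t>0$, and choose an invertible $t\times t$ submatrix $Q$ of $\overline M$. For $\lambda\in\{0,1\}$, the matrix $M+\lambda M_0\in\mathcal{M}$ has a submatrix
\[\begin{bmatrix}F_0+\lambda I_\rho&F_1\\F_2&Q\end{bmatrix},\]
where $F_0,F_1,F_2$ do not depend on $\lambda$. Its rank is $t+\rank(\Sigma+\lambda I_\rho)$, where $\Sigma:=F_0-F_1Q^{-1}F_2$. Since $\rank(\Sigma)+\rank(\Sigma+I_\rho)\ge\rho$, one of the two values of $\lambda$ gives $\rho\ge t+\rho/2$. This proves the claim.

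Apply the induction hypothesis to the maps $\overline M$. It gives a subspace $V'$ of codimension at most $\rho$ in $\ker M_0$, and a subspace $W''$ of dimension at most $\rho$ in $W/\im M_0$, such that $\overline M(V')\subseteq W''$ for all $M$. Let $W'$ be the preimage of $W''$ in $W$. Then $V'$ has codimension at most $2\rho$ in $V$, $\dim W'\le 2\rho$, and $M(V')\subseteq W'$ for all $M\in\mathcal{M}$.

\subsection{Entrywise products}
\label{product-proof}
We prove Lemma \ref{product}. Let $J:=\supp(W)$ and $t:=\dim(V|_J)$, so that $t\ge\dim V-(R-|J|)$. By row reduction, there are $v_0,\dots,v_{t-1}\in V$ whose restrictions to $J$ have their first nonzero entries at distinct indices $r_0,\dots,r_{t-1}\in J$. For each $i$, choose $w_i\in W$ that is nonzero at $r_i$. The vector $v_i\circ w_i$ vanishes outside $J$, so its first nonzero entry is at $r_i$. These $t$ vectors of $V\circ W$ are therefore linearly independent.

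\end{appendices}

\end{document}
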